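\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\K}{{\cal K}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cL}{{\cal L}}
\newcommand{\PP}{{\mathbb P}}

\title{Counterfeit coins and the limits of\\
a Bayesian Skeptic with a stationary prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which laws of coin tossing can be forced by a Bayesian Skeptic whose
model of Reality is an arbitrary stationary process. We construct counterfeit
coins. These are distributions, singular to the true coin, under which the
capital process of every stationary prior satisfies Ville's inequality up to a
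constant and converges to the same limit as under the true coin. There is a
counterfeit fair coin for which heads stay ahead of tails forever. Thus no
stationary prior forces recurrence or the law of the iterated logarithm. We
determine exactly what remains of these laws and of the almost sure central
limit theorem. For example, in the fair-coin game a stationary prior can weakly
force $\limsup_n |h_n-t_n|/\sqrt n\ge c$, where $h_n$ and $t_n$ count heads and
tails, if and only if $c\le1$. Linear growth is the exact threshold for matching
general strategies. For any nonnegative capital process $\K_n$, some stationary
prior wins on all paths with $\limsup_n\K_n/n=\infty$, and this becomes false
for $\limsup_n\K_n/n\ge1$.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
almost sure central limit theorem, Bayes factor, game-theoretic probability,
law of the iterated logarithm, maximal inequality, stationary process,
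Ville's theorem.

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk (2001)~\cite{sv}, a law of
probability is proved by a strategy which makes Skeptic arbitrarily rich on every
path violating the law. Kumon, Takemura and Takeuchi (2008)~\cite{ktt} showed that
in coin tossing such a strategy comes from an ordinary statistical model. A
Bayesian with a beta prior weakly forces the strong law of large numbers, however
Reality plays. They proposed to continue with priors covering block patterns and
Markov dependence, and with finer theorems such as the law of the iterated
logarithm (LIL).

Both directions have been pursued. Takeuchi, Kumon and Takemura
(2010)~\cite{tkt} mixed patterns of all orders and attained the optimal
exponential growth rate against every stationary ergodic source. Sato, Miyabe and
Takemura (2018)~\cite{smt} forced the upper half of LIL, in its sharp integral
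form, by mixtures of the kind used by Robbins and Siegmund (1970)~\cite{rs}. The
laws which say that fluctuations cannot be too small or one-sided have been
proved by other devices. See Chapter~5 of \cite{sv} and Horikoshi and Takemura
(2008)~\cite{ht}.

In this paper we ask whether a rich enough prior on patterns forces these laws
too. Some restriction is needed to give the question content, since every
strategy with nonnegative capital is Bayesian for some distribution. We require
only that the prior be stationary. This allows all exchangeable priors, stationary
Markov and hidden Markov models of all orders, block patterns with a random phase,
long memory, and arbitrary mixtures of these. We impose no computability or
regularity condition.

The answer is negative, and Reality does not even need to know the prior. She has
randomized strategies, which we call counterfeit coins, that violate the laws with
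probability one and pass the tests of all stationary priors. If such a prior gives
positive weight to the true coin, the posterior probability of the true coin tends
to one. In the fair-coin game this can happen while heads lead in every round.

The limitation can be located exactly. Let $z_n$ be the standardized sum of
Reality's moves. A stationary prior can weakly force
\[
\limsup_n|z_n|\ge c \ \text{ if and only if } c\le1,
\qquad
\liminf_n z_n\le c \ \text{ if and only if } c\ge 1 ,
\]
whereas an unrestricted Skeptic forces both for every $c$. In the almost sure
central limit theorem, the normal law is replaced by a ball of Fisher information
around it. These results have a common cause, namely that stationarity costs a
factor $n$ in capital. It is easy to see that it costs no more. Our main work is
to show that the cost is unavoidable, for all priors and all rounds
simultaneously.

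The closest earlier result is the theorem of Ville (1939)~\cite{ville}, that a
sequence can satisfy countably many selection rules while its sum never changes
sign. Van Lambalgen (1987)~\cite{vl} gave probabilistic versions of it. We prove a
theorem of this type for stationary priors. It does not follow from the classical
one. For instance the sequences constructed by Lieb, Osherson and Weinstein
\cite{low} with $z_n\to0$ are all beaten by a single stationary prior. The
constant $1$ above is also the critical constant for slow points of Brownian
motion (Davis \cite{davis}, Greenwood and Perkins \cite{gp}). That theory and the
ballot theorem for stationary sequences (Kallenberg \cite{kallenberg}) suggest the
idea of our construction: a counterfeit coin looks like a true coin observed from
an exceptional starting point.

The rest of the paper is arranged as follows. Section~\ref{sec:notation} fixes the
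game and defines counterfeit coins. In Section~\ref{sec:periodic} we show what
periodic priors achieve. In Section~\ref{sec:capital} we prove a maximal
inequality for the capital processes of stationary priors, and in
Section~\ref{sec:construction} we construct distributions to which it applies.
Section~\ref{sec:limit} treats the classical limit theorems.
Section~\ref{sec:remarks} contains concluding remarks.

\section{Notations on coin-tossing game and stationary priors}
\label{sec:notation}

Fix $0<\rho<1$. We use the parametrization of \cite{ktt}, in which heads is
$1-\rho$ and tails is $-\rho$.

\medskip\noindent
\textsc{Biased-Coin Game}\\
\textbf{Protocol:}\\
\hspace*{1em}$\K_0:=1$.\\
\hspace*{1em}FOR $n=1,2,\dots$:\\
\hspace*{3em}Skeptic announces $M_n\in{\mathbb R}$.\\
\hspace*{3em}Reality announces $x_n\in\{-\rho,1-\rho\}$.\\
\hspace*{3em}$\K_n=\K_{n-1}+M_nx_n$.\\
\hspace*{1em}END FOR

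\medskip
For a path $\xi=x_1x_2\dots$ write
\[
\xi^n=x_1\dots x_n,\quad \xi(a,b]=x_{a+1}\dots x_b,\quad
s_n=x_1+\dots+x_n,\quad z_n=\frac{s_n}{\sqrt{\rho(1-\rho)n}} .
\]
A word $w$ is a finite sequence of moves and $|w|$ is its length. For a
distribution $Q$ on paths, $Q(w)$ is the probability that the path begins with
$w$. For a set $V$ of words, none of which is a prefix of another, we put
$Q(V)=\sum_{w\in V}Q(w)$. The risk neutral measure $P$ makes the moves independent
with probability $\rho$ of heads. Put $\rho_*=\min(\rho,1-\rho)$.

By Theorem~4.1 of \cite{ktt}, the capital of the Bayesian strategy for $Q$ is
\[
\K^Q_n=\K^Q(\xi^n),\qquad \K^Q(w)=\frac{Q(w)}{P(w)} .
\]
Conversely, every nonnegative capital process $\K$ has this form with
$Q(w)=\K(w)P(w)$.

A {\it stationary prior} is a probability distribution $Q$ invariant under the
shift $\sigma\xi=x_2x_3\dots$. When convenient we extend it to two-sided
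sequences. Only Skeptic's model is stationary, and his bet may depend on the whole
history. We say that a {\it stationary Skeptic can exclude} an event $F$, or
{\it can weakly force} its complement, if there is a stationary prior $Q$ with
$\sup_n\K^Q_n=\infty$ on every path in $F$. By mixing priors, he can exclude a
countable union of such events.

Let $\cN$ be the set of normal paths, in which every word $w$ has limiting
frequency $P(w)$. This set is shift invariant. Averaging over shifts and using
bounded convergence, we see that the restriction of a stationary $Q$ to $\cN$ is
$Q(\cN)P$. Thus $Q(\cN)$ is the weight which $Q$ gives to the true coin.

\begin{definition}
A distribution $R$ on paths is a {\rm counterfeit coin} if there is a constant $C$
such that, for every stationary prior $Q$,
\begin{align}
&R\Bigl(\sup_n\K_n^Q\ge t\Bigr)\le \frac Ct\qquad\text{for all } t>0,
\label{eq:ville}\\
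&R\Bigl(\lim_n\K_n^Q=Q(\cN)\Bigr)=1 .
\label{eq:limit}
\end{align}
An event $F$ {\rm carries} $R$ if $R(F)=1$.
\end{definition}

The definition admits $P$ itself, for which (\ref{eq:ville}) is Ville's
inequality. We are interested in counterfeit coins carried by $P$-null events. A
stationary Skeptic cannot exclude such an event, although an unrestricted Skeptic
can. If $Q(\cN)>0$, then (\ref{eq:limit}) says that the posterior probability
$Q(\cN)/\K_n^Q$ of the true coin tends to one.

\section{Periodic priors and superlinear growth}
\label{sec:periodic}

In this section we give the positive half of the picture. For a nonempty word $w$,
let $\Pi_w$ be the law of the periodic path $www\dots$ shifted by a uniformly
random number of places in $\{0,\dots,|w|-1\}$. It is stationary and
$\Pi_w(w)\ge1/|w|$.

\begin{lemma}
\label{lem:cover}
Suppose that for every $\epsilon>0$ there is a set $V$ of nonempty words such that
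$\sum_{w\in V}|w|P(w)\le\epsilon$ and every path in $F$ has a prefix in $V$. Then
a stationary Skeptic can exclude $F$. In particular he can do so if
$\liminf_n nP(F^n)=0$, where $F^n=\{\xi^n:\xi\in F\}$.
\end{lemma}

\begin{proof}
Take $V_j$ for $\epsilon=4^{-j}$. The stationary measure
\[
\sum_{j\ge1}2^j\sum_{w\in V_j}|w|P(w)\,\Pi_w
\]
has mass at most one. Add a multiple of $P$ to obtain a probability distribution
$Q$. Then $\K^Q(w)\ge2^j$ for $w\in V_j$. For the last statement take $V=F^n$.
\end{proof}

\begin{theorem}
\label{thm:superlinear}
For every nonnegative capital process $\K$, a stationary Skeptic can exclude the
event $\limsup_n\K_n/n=\infty$.
\end{theorem}

\begin{proof}
Let $V$ consist of the nonempty words at which $\K(w)\ge|w|/\epsilon$ holds for
the first time. No word of $V$ is a prefix of another, so
$\sum_V|w|P(w)\le\epsilon\sum_V\K(w)P(w)\le\epsilon$.
\end{proof}

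Theorem~\ref{thm:linear} below shows that the rate $n$ cannot be lowered.

\section{Capital process of a stationary prior}
\label{sec:capital}

In this section we give a criterion for $R$ to be a counterfeit coin. It does not
mention priors, and involves only the capital process
\[
D(w)=\K^R(w)=R(w)/P(w)
\]
of a Skeptic who knows $R$. From now on $L\ge2$ is an integer and $n_k=L^k$.

\begin{theorem}
\label{thm:criterion}
Suppose that there are constants $A,B\ge1$ such that, for all $k\ge0$ and all
paths $\xi$,
\begin{align}
&D(\xi^{n_{k+1}})\le A\,D(\xi^{n_k}),
\label{eq:growth}\\
&\sum_{a=0}^{n_k-1}D\bigl(\xi(a,a+n_k]\bigr)\le Bn_k
\qquad\text{if } R(\xi^{2n_k})>0 .
\label{eq:average}
\end{align}
Then $R$ is a counterfeit coin.
\end{theorem}

To understand (\ref{eq:average}), note that $E_R[\K_n^Q]=E_Q[D(\xi^n)]$. Taking
$Q=\Pi_y$ with $|y|=2n_k$, we see that (\ref{eq:average}) is necessary for a
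uniform bound on expected capitals at the fixed times $n_k$. The content of the
theorem is the passage to all times, with no loss from the infinitely many scales.

We prepare three lemmas. Since $D$ is a $P$-martingale, (\ref{eq:growth}) gives
\begin{equation}
\label{eq:growth2}
D(\xi^n)\le A^2D(\xi^{n_k}),\qquad n_k\le n\le n_{k+2}.
\end{equation}
Fix a finite set $V$ of words, none of which is a prefix of another, with
$|w|\ge2$ and $R(w)>0$ for all $w\in V$. In a finite or infinite sequence $y$, we
call an interval of integers $(a,b]$ an {\it occurrence} if $y(a,b]\in V$. Its
{\it weight} is $D(y(a,b])$. There is at most one occurrence with a given $a$. Put
\[
C_1=2LA^2B,\qquad C_2=4C_1+16A^2,\qquad C_3=C_2+2C_1 .
\]

\begin{lemma}
\label{lem:point}
In any sequence $y$, the occurrences of length at most $\ell$ which contain a
given position $p$ have total weight at most $C_1\ell$.
\end{lemma}

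\begin{proof}
Say that $(a,b]$ has level $k$ if $2n_k\le b-a<2n_{k+1}$. By (\ref{eq:growth2})
its weight is then at most $A^2D(y(a,a+n_k])$.

Consider the occurrences of level $k$ for which $a$ lies in a given set of $n_k$
consecutive integers. If there are any, let $a_0$ be the smallest such $a$. The
word $y(a_0,a_0+2n_k]$ is a prefix of a word of $V$, so it has positive
$R$-probability. Applying (\ref{eq:average}) to it, we see that these occurrences
have total weight at most $A^2Bn_k$.

An occurrence of level $k$ containing $p$ satisfies $p-2n_{k+1}<a<p$. This range
is covered by $2L$ sets of $n_k$ consecutive integers, so level $k$ contributes at
most $C_1n_k$. Finally, the sum of $n_k$ over all $k$ with $2n_k\le\ell$ is at
most $\ell$.
\end{proof}

Call $w\in V$ {\it light} if the occurrences in the word $w$ have total weight at
most $C_2|w|$. Let $V_0$ be the set of light words.

\begin{lemma}
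\label{lem:light}
$R(V)\le2R(V_0)$.
\end{lemma}

\begin{proof}
Put $r=R(V)\le1$. Let $f(\xi)=D(w)$ if $\xi$ begins with $w\in V$, and $f(\xi)=0$
if there is no such $w$. Then $E_Pf=r$. For $i\ge0$ let $G_i$ be the event that
the occurrences in $\xi$ contained in $(2^i,2^{i+1}]$ have total weight greater
than $8A^22^i$.

On $G_i$ the average of $f(\sigma^a\xi)$ over $0\le a<2^{i+1}$ exceeds $4A^2$. The
maximal ergodic inequality therefore gives
$P(\bigcup_iG_i)\le r/(4A^2)\le1/4$. The events $G_i$ depend on disjoint sets of
rounds, so they are independent under $P$, and
\[
\sum_iP(G_i)\le-\log\Bigl(1-P\Bigl(\bigcup_iG_i\Bigr)\Bigr)\le\frac r{2A^2}.
\]
Given $i$, choose $k$ with $n_k\le2^i<n_{k+1}$. Then $2^{i+1}\le n_{k+2}$, and
$G_i$ is independent of $\xi^{n_k}$ under $P$. By (\ref{eq:growth2}),
\[
R(G_i)=E_P\bigl[D(\xi^{2^{i+1}})1_{G_i}\bigr]
\le A^2E_P\bigl[D(\xi^{n_k})1_{G_i}\bigr]=A^2P(G_i).
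\]
Hence $R(\bigcup_iG_i)\le r/2$.

It remains to check that if $\xi\notin\bigcup_iG_i$ begins with $w\in V$, then $w$
is light. An occurrence in $w$ which contains none of the positions
$1,2,4,\dots$ lies in some $(2^i,2^{i+1}]$ with $2^i<|w|$. Such occurrences have
total weight at most $16A^2|w|$. For any other occurrence in $w$, let $2^i\le|w|$
be the largest power of two which it contains. Its length is less than $2^{i+1}$.
By Lemma~\ref{lem:point} these occurrences have total weight at most
$\sum_{2^i\le|w|}C_12^{i+1}\le4C_1|w|$.
\end{proof}

\begin{lemma}
\label{lem:vitali}
For every stationary prior $Q$, extended to two-sided sequences,
\[
\sum_{w\in V_0}D(w)Q(w)\le C_3\,Q(\text{position $0$ lies in an occurrence}).
\]
\end{lemma}

\begin{proof}
We use a Vitali covering argument. Fix a sequence and list the occurrences of
light words contained in $(0,N]$ in order of decreasing length. Select each one
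which is disjoint from those already selected. Every listed occurrence meets a
selected interval $I$ which is at least as long. So it is contained in $I$, or it
contains the first or the last point of $I$.

For a given $I$, the occurrences of the former kind weigh at most $C_2|I|$ in
total, because the word on $I$ is light. Those of the latter kind weigh at most
$2C_1|I|$ by Lemma~\ref{lem:point}. The selected intervals are disjoint. Hence the
whole list weighs at most $C_3$ times the number of positions of $(0,N]$ which lie
in an occurrence. Taking expectations under $Q$ we get, for large $N$,
\[
\sum_{w\in V_0}(N-|w|+1)D(w)Q(w)
\le C_3N\,Q(\text{position $0$ lies in an occurrence}).
\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $Q$ be stationary and let $S$ be any set of words of length at least $2$ on
which $\K^Q\ge t$. Let $V$ consist of the words of $S$ which have length at most
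$N$, positive $R$-probability and no proper prefix in $S$. On $V$ we have
$R(w)=D(w)P(w)\le D(w)Q(w)/t$. Applying Lemmas~\ref{lem:light} and
\ref{lem:vitali} and letting $N\to\infty$, we obtain
\begin{equation}
\label{eq:key}
R(\xi^n\in S\text{ for some }n)\le
\frac{2C_3}{t}\,Q\bigl(\xi(a,b]\in S\text{ for some }a<0\le b\bigr).
\end{equation}
Since $\K_0^Q$ and $\K_1^Q$ are at most $1/\rho_*$, this proves (\ref{eq:ville})
with $C=\max(2C_3,1/\rho_*)$.

We turn to (\ref{eq:limit}). By (\ref{eq:growth}) and (\ref{eq:growth2}),
$D(\xi^n)$ is bounded by a polynomial in $n$. By Hoeffding's inequality, the
$P$-probability that the frequency of a given word $u$ in $\xi^n$ differs from
$P(u)$ by more than $\epsilon$ is exponentially small in $n$. So is its
$R$-probability, and the Borel--Cantelli lemma gives $R(\cN)=1$.

The restriction of $Q$ to $\cN$ contributes the constant $Q(\cN)$ to $\K_n^Q$, and
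the restriction to the complement is stationary. Hence we may assume $Q(\cN)=0$.
For $m\ge2$ let $\cN_m$ be the set of words of length at least $m$ in which every
word $u$ with $|u|\le m$ has frequency within $1/m$ of $P(u)$. All sufficiently
long prefixes of a normal path lie in $\cN_m$. Therefore (\ref{eq:key}), with
$S=\{w\in\cN_m:\K^Q(w)\ge t\}$, gives
\[
R\Bigl(\limsup_n\K_n^Q>t\Bigr)\le\frac{2C_3}t\,Q(\Gamma_m),\qquad
\Gamma_m=\{\xi(a,b]\in\cN_m\text{ for some }a<0\le b\}.
\]
The events $\Gamma_m$ decrease. By Birkhoff's theorem, $Q$-almost surely every
word has the same limiting frequency to the left and to the right of the origin.
Its frequency in $\xi(a,b]$, $a<0\le b$, then tends to this limit as
$b-a\to\infty$. So $Q(\bigcap_m\Gamma_m)\le Q(\cN)=0$. Letting $m\to\infty$ and
then $t\to0$ completes the proof.
\end{proof}

\section{Construction of counterfeit coins}
\label{sec:construction}

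Condition (\ref{eq:average}) is self-referential. It asks that the paths of $R$
should not contain too many shifted pieces which again look like beginnings of
paths of $R$. We meet it one scale at a time, by controlling
\[
Z(v)=\sum_{a=0}^{|v|-1}D\bigl(v(a,|v|]\bigr).
\]
This is the Shiryaev--Roberts statistic of change-point detection \cite{shiryaev}
for a change from $P$ to $R$.

Suppose that $R$ has been defined on words of length at most $n_k$, and that
\begin{equation}
\label{eq:invariant}
Z(v)\le B_0n_k\qquad\text{whenever } |v|=n_k,\ R(v)>0 .
\end{equation}
Let $\tilde R$ be a proposed extension of $R$ to length $n_{k+1}$ and put
$\tilde D=\tilde R/P$. For $|y|=n_{k+1}$ define
\begin{equation}
\label{eq:W}
W(y)=\sum_{a=0}^{n_{k+1}-1}\tilde D\bigl(y(a,n_{k+1}]\bigr)
+\sum_{a=0}^{n_k-1}D\bigl(y(a,a+n_k]\bigr).
\end{equation}

\begin{lemma}
\label{lem:step}
Assume that
\begin{equation}
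\label{eq:proposal}
E_{\tilde R}[W\mid v]\le B_0n_{k+1}/4\qquad\text{whenever } |v|=n_k,\ R(v)>0 .
\end{equation}
Extend $R$ by $R(\,\cdot\mid v)=\tilde R(\,\cdot\mid v,\ W\le B_0n_{k+1}/2)$. Then
$\tilde D(y)\le D(y)\le2\tilde D(y)$ for all $y$ of length $n_{k+1}$ with
$R(y)>0$. Moreover (\ref{eq:invariant}) holds for $k+1$, and (\ref{eq:average})
holds for $k$ with $B=B_0L/2$.
\end{lemma}

\begin{proof}
By Markov's inequality the conditioning event has probability at least $1/2$
given $v$. This proves the bounds on $D(y)$. Summing over continuations, we get
$D\le2\tilde D$ on all words of length at most $n_{k+1}$. Hence
$Z(y)\le2W(y)\le B_0n_{k+1}$ if $R(y)>0$. A word of length $2n_k$ with positive
probability is a prefix of such a $y$, and the sum in (\ref{eq:average}) is at
most $W(y)$.
\end{proof}

In both constructions below we start from a point mass at a word of some length
$n_{k_0}$. Then (\ref{eq:invariant}) holds for $k_0$ as soon as $B_0$ is large.
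For the finitely many $k<k_0$, conditions (\ref{eq:growth}) and (\ref{eq:average})
hold after increasing $A$ and $B$.

We now obtain our main theorem. Reality can obey any sequence of constraints
undetected, provided that each constraint is somewhat more likely than the
reciprocal of the factor by which time advances.

\begin{theorem}
\label{thm:main}
For $k\ge k_0$ let $S_k$ be a set of words of length $n_k=L^k$. Suppose that
\begin{equation}
\label{eq:thick}
P\bigl(\xi^{n_{k+1}}\in S_{k+1}\bigm|\xi^{n_k}=v\bigr)\ge\frac{12}L
\qquad\text{for all } k\ge k_0,\ v\in S_k .
\end{equation}
Then for every $v_0\in S_{k_0}$ the event
\[
\{\xi^{n_{k_0}}=v_0,\ \ \xi^{n_k}\in S_k\text{ for all }k\ge k_0\}
\]
carries a counterfeit coin.
\end{theorem}

\begin{proof}
Start from the point mass at $v_0$, and choose $B_0\ge L$ such that
(\ref{eq:invariant}) holds for $k_0$. Suppose that $R$ is defined up to length
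$n_k$, is concentrated on $S_k$ and satisfies (\ref{eq:invariant}). Propose
\[
\tilde R(\,\cdot\mid v)=P(\,\cdot\mid v,\ \xi^{n_{k+1}}\in S_{k+1})
\le\frac L{12}P(\,\cdot\mid v).
\]
We compute the expectation of $W$ under $P(\,\cdot\mid v)$ from the martingale
property of $\tilde D$. For $a<n_k$, the $a$-th term of either sum in (\ref{eq:W})
has expectation $D(v(a,n_k])$. For $a\ge n_k$, the $a$-th term of the first sum
has expectation $1$. Therefore
\[
E_{\tilde R}[W\mid v]\le\frac L{12}\bigl(2Z(v)+n_{k+1}-n_k\bigr)
\le\frac L{12}\cdot3B_0n_k=\frac{B_0n_{k+1}}4 .
\]
Lemma~\ref{lem:step} gives an extension concentrated on $S_{k+1}$, so the
induction continues. For $k\ge k_0$ the resulting distribution satisfies
(\ref{eq:growth}) with $A=L/6$ and (\ref{eq:average}) with $B=B_0L/2$.
Theorem~\ref{thm:criterion} applies.
\end{proof}

\begin{remark}
As a first example, let $r\ge2$ be an integer and let $F$ be the event that all
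the rounds $r,r^2,r^3,\dots$ give heads. If $r\rho<1$, a stationary Skeptic can
exclude $F$ by Lemma~\ref{lem:cover}. If $r\rho>1$, then (\ref{eq:thick}) holds
with $L=r^m$ for large $m$, and $F$ carries a counterfeit coin.
\end{remark}

With a more careful proposal we reach the rate of Theorem~\ref{thm:superlinear}
exactly.

\begin{theorem}
\label{thm:linear}
There is a nonnegative capital process $\K$ such that the event
$\limsup_n\K_n/n\ge1$ carries a counterfeit coin.
\end{theorem}

\begin{proof}
We construct a counterfeit coin $R$ with $D(\xi^{n_k})\ge n_k$ almost surely for
all $k\ge k_0$, and take $\K=D$. Let $L\ge24/\rho$ and let $j^*$ be the least
integer with $\rho^{-j^*}\ge L$. Choose $k_0$ with
$2^{j^*}\le n_{k_0}\le\rho^{-n_{k_0}}$. Start from the word of $n_{k_0}$ heads,
and choose $B_0\ge16L/\rho$ such that (\ref{eq:invariant}) holds for $k_0$.

Suppose that $n_k\le D(v)\le Z(v)\le B_0n_k$ for all $v$ of length $n_k$ with
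$R(v)>0$. Let $j(v)$ be the least $j\ge0$ with $\rho^{-j}D(v)\ge n_{k+1}$. Then
$j(v)\le j^*$ and $\rho^{-j(v)}\le L/\rho$. Let $\tilde R(\,\cdot\mid v)$ be
$P(\,\cdot\mid v)$ conditioned on heads in the rounds
\begin{equation}
\label{eq:marks}
2n_k+2^i,\qquad 1\le i\le j(v).
\end{equation}
We bound the terms of $W$ in expectation under $\tilde R(\,\cdot\mid v)$.

The second sum in (\ref{eq:W}) depends only on the first $2n_k$ rounds, so its
expectation is $Z(v)\le B_0n_k$. In the first sum, the term $a=0$ equals
$\rho^{-j(v)}D(v)$, which lies between $n_{k+1}$ and $n_{k+1}/\rho+B_0n_k$. Each
term with $a\ge n_k$ has expectation $1$ under $P(\,\cdot\mid v)$, hence at most
$L/\rho$ under $\tilde R(\,\cdot\mid v)$.

For $1\le a<n_k$ put $v'=y(a,a+n_k]$, which is determined by the first $2n_k$
rounds. The $a$-th term vanishes if $D(v')=0$. Otherwise it equals
\[
D(v')\prod_{i=1}^{j(v')}\rho^{-1}\,
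1\{\text{heads in round } a+2n_k+2^i\}.
\]
The equation $a=2^{i'}-2^i$ has at most one solution $(i,i')$. So at most one
round in this product is among the rounds (\ref{eq:marks}), and given the first
$2n_k$ rounds the product has expectation at most $1/\rho$. These terms therefore
contribute at most $Z(v)/\rho$. Altogether
\[
E_{\tilde R}[W\mid v]\le\frac{3B_0n_k}\rho+\frac{2Ln_{k+1}}\rho
\le\frac{B_0n_{k+1}}4 .
\]
Lemma~\ref{lem:step} applies, and gives $D(y)\ge\tilde D(y)\ge n_{k+1}$ whenever
$|y|=n_{k+1}$ and $R(y)>0$. This completes the induction. Condition
(\ref{eq:growth}) holds for $k\ge k_0$ with $A=2L/\rho$, so $R$ is a counterfeit
coin by Theorem~\ref{thm:criterion}.
\end{proof}

\section{Limit theorems forced by stationary priors}
\label{sec:limit}

In this section we apply Lemma~\ref{lem:cover} and Theorem~\ref{thm:main} to the
standardized sums $z_n$. On the logarithmic time scale these approach the
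Ornstein--Uhlenbeck process $X$ with generator $\cL u=(u''-yu')/2$. Let $\PP_y$ be
its law started at $y$, let $\gamma$ be the standard normal distribution, and put
\[
\cE(u)=\frac12\int(u')^2\,d\gamma .
\]

Interpolate $s_n$ linearly and define $z(t)=s_t/\sqrt{\rho(1-\rho)t}$ for real
$t\ge1$. Uniformly over all paths,
\begin{equation}
\label{eq:interp}
z(t)-z_n=O(n^{-1/2}),\qquad |t-n|\le1 .
\end{equation}
Put $T=\log L$ and $X^{(k)}_t=z(n_ke^t)$ for $0\le t\le T$. Under $P$, the law of
$X^{(k)}$ given $\xi^{n_k}$ depends only on $z_{n_k}$. By Donsker's theorem it
converges weakly in $C[0,T]$ to $\PP_y$ when $k\to\infty$ and $z_{n_k}\to y$.
Passing to convergent subsequences, we get for a compact interval $J$, an open set
$O$ and a closed set $O'$ in $C[0,T]$,
\begin{align}
\liminf_k\ \inf_{z_{n_k}\in J}P(X^{(k)}\in O\mid\xi^{n_k})
&\ge\inf_{y\in J}\PP_y(O),
\label{eq:open}\\
\limsup_k\ \sup_{z_{n_k}\in J}P(X^{(k)}\in O'\mid\xi^{n_k})
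&\le\sup_{y\in J}\PP_y(O').
\label{eq:closed}
\end{align}

\begin{lemma}
\label{lem:transfer}
Suppose that every function in the open set $O$ ends in $J$ at time $T$, and that
$\inf_{y\in J}\PP_y(O)>12e^{-T}$. Let $k_0$ be sufficiently large and let $v_0$ be
a word of length $n_{k_0}$ with $z_{n_{k_0}}\in J$. Then the event
$\{\xi^{n_{k_0}}=v_0,\ X^{(k)}\in O\text{ for all }k\ge k_0\}$ carries a
counterfeit coin.
\end{lemma}

\begin{proof}
Let $S_k$ consist of the words of length $n_k$ which begin with $v_0$ and satisfy
$X^{(j)}\in O$ for $k_0\le j<k$. Then (\ref{eq:open}) gives (\ref{eq:thick}).
\end{proof}

Such a word $v_0$ exists for large $k_0$, because $J$ has nonempty interior and
the spacing of the possible values of $z_n$ tends to zero.

We first consider paths which stay between two square root boundaries. For a
nonempty open interval $U$, bounded or not, let $F_U$ be the event that $z_n$
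eventually stays in a compact subset of $U$. By LIL, $P(F_U)=0$. Define
\[
\lambda(U)=\inf\Bigl\{\cE(u):u\in C_c^\infty(U),\ \int u^2d\gamma=1\Bigr\}.
\]
We use the following facts from Sturm--Liouville theory. Their role for square
root boundaries goes back to Breiman \cite{breiman}. For bounded $U$, the number
$\lambda(U)$ is the only Dirichlet eigenvalue of $-\cL$ on $U$ with a positive
eigenfunction $u$, and it decreases strictly when $U$ is enlarged. If $u$ is
normalized and $p_t$ is the transition density with respect to $\gamma$ of $X$
killed on leaving $U$, then uniformly on $U\times U$,
\begin{equation}
\label{eq:spectral}
e^{\lambda(U)t}p_t(y,y')\to u(y)u(y')\qquad(t\to\infty).
\end{equation}

\begin{theorem}
\label{thm:wedge}
If $\lambda(U)\ge1$, a stationary Skeptic can exclude $F_U$. If $\lambda(U)<1$,
then $F_U$ carries a counterfeit coin.
\end{theorem}

\begin{proof}
Let $\lambda(U)\ge1$. By (\ref{eq:interp}), $F_U$ is a countable union of events
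\[
F=\{X^{(k)}\text{ takes all its values in $J$ for every }k\ge m\},
\]
with $J\subset U$ a compact interval. Choose a bounded open interval
$U'\supset J$ with closure in $U$. Then $\lambda(U')>1$. By (\ref{eq:spectral}) we
can take $L$, depending on $J$, so large that
$\sup_{y\in J}\PP_y(X_t\in J,\ 0\le t\le T)<1/(2L)$. Now (\ref{eq:closed}) gives
$P(F^{n_k})=O((2L)^{-k})$. So $n_kP(F^{n_k})\to0$ and Lemma~\ref{lem:cover}
applies.

Let $\lambda(U)<1$. By the definition of $\lambda(U)$ there is a bounded open
interval $U'$ with closure in $U$ and $\lambda(U')<1$. Take a compact interval
$J\subset U'$ with nonempty interior. Let $O$ be the set of functions which stay
in $U'$ and end in the interior of $J$. By (\ref{eq:spectral}) there is
$\kappa>0$ with $\inf_{y\in J}\PP_y(O)\ge\kappa e^{-\lambda(U')T}$ for all large
$T$. This exceeds $12e^{-T}$ for large $L$, and Lemma~\ref{lem:transfer} applies.
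\end{proof}

\begin{corollary}
\label{cor:lil}
\begin{itemize}
\item[\rm(i)] A stationary Skeptic can weakly force $\limsup_n|z_n|\ge c$ if and
only if $c\le1$.
\item[\rm(ii)] He can weakly force $\liminf_nz_n\le c$ if and only if $c\ge1$.
\item[\rm(iii)] For every $c<1$ there is a counterfeit coin under which, almost
surely,
\[
s_n>0\ \text{ for all }n\ge1,\qquad
c<\liminf_nz_n\le\limsup_nz_n<\infty .
\]
\end{itemize}
\end{corollary}

\begin{proof}
We have $\cL(1-y^2)=-(1-y^2)$. So $\lambda((-1,1))=1$, and $\lambda((-c,c))<1$ for
$c>1$. This proves (i).

For (iii) we may assume $0<c<1$. Put $u_0(y)=(y^2-1)1\{y>1\}$ and take
$g\in C_c^\infty((c,\infty))$ with $g(1)=1$. With $\varphi$ the normal density,
integration by parts gives
\[
\cE(u_0+\epsilon g)-\int(u_0+\epsilon g)^2d\gamma
=-2\epsilon\varphi(1)+O(\epsilon^2).
\]
This is negative for small $\epsilon>0$. After truncation and smoothing we get
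$\lambda((c,\infty))<1$. In the second part of the proof of
Theorem~\ref{thm:wedge}, choose $v_0$ to be a run of heads followed by a run of
tails. Since it ends with a positive sum, all its partial sums are positive.
Afterwards $z_n$ stays in $U'$. This proves (iii) and the ``only if'' part of
(ii).

It remains to exclude $F=\{z_n\ge c'\text{ for all }n\ge m\}$ for $c'>1$ and all
large $m$. We use a classical stopping argument (cf.\ Blackwell and Freedman
\cite{bf}). Condition on $\xi^m$ with $z_m\ge c'$, and let $\tau$ be the first
$n\ge m$ with $z_n<c'$. By (\ref{eq:interp}), for large $m$ there is $\delta>0$
such that $z_n^2-1\ge\delta$ for $m\le n\le\tau$. Since $n(z_n^2-1)$ is a
$P$-martingale,
\[
\delta\,E_P[\min(\tau,N)\mid\xi^m]\le m(z_m^2-1),\qquad N\ge m .
\]
Thus $\tau$ has finite mean. Hence $nP(F^n)\to0$ and Lemma~\ref{lem:cover}
applies.
\end{proof}

\begin{remark}
Horikoshi and Takemura \cite{ht} forced $\limsup_n|z_n|\ge1$ in the fair-coin game
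by simple contrarian strategies. By (i), no stationary prior improves on their
constant. They also forced $s_n$ to change sign infinitely often, which by (iii)
no stationary prior can do.
\end{remark}

Next we consider the almost sure central limit theorem (Brosamler
\cite{brosamler}). It states that the distributions
\[
\mu_n=\Bigl(\sum_{i=1}^n\frac1i\Bigr)^{-1}\sum_{i=1}^n\frac1i\,\delta_{z_i}
\]
converge weakly to $\gamma$, $P$-almost surely. Put $\cI(\mu)=\cE(u)$ if
$d\mu=u^2d\gamma$ with $u\ge0$ in the Sobolev space $H^1(\gamma)$, and
$\cI(\mu)=\infty$ otherwise. This is one eighth of the Fisher information of $\mu$
relative to $\gamma$. It is convex and has weakly compact level sets. March and
Sepp\"al\"ainen \cite{ms} and Heck \cite{heck} proved the large deviation
principle for $\mu_n$, for i.i.d.\ summands with all moments finite. We need its
upper bound: for every weakly closed set ${\cal M}$ of distributions,
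\begin{equation}
\label{eq:ldp}
\limsup_n\frac{\log P(\mu_n\in{\cal M})}{\log n}\le-\inf_{\mu\in{\cal M}}\cI(\mu).
\end{equation}
For a stationary Skeptic, the ball $\{\cI\le1\}$ takes the place of the point
$\gamma$.

\begin{theorem}
\label{thm:asclt}
Let $\phi$ be bounded and Lipschitz, and put
$c(\phi)=\max\{\int\phi\,d\mu:\cI(\mu)\le1\}$. A stationary Skeptic can weakly
force $\limsup_n\int\phi\,d\mu_n\le c(\phi)$. For every $c<c(\phi)$, the event
$\liminf_n\int\phi\,d\mu_n>c$ carries a counterfeit coin.
\end{theorem}

\begin{proof}
Write $\Lambda_n=\int\phi\,d\mu_n$ and fix $\epsilon>0$. By compactness of the
level sets, the infimum of $\cI$ over $\{\int\phi\,d\mu\ge c(\phi)+\epsilon\}$
exceeds $1$. So (\ref{eq:ldp}) gives
$P(\Lambda_n\ge c(\phi)+\epsilon)\le n^{-1-\delta}$ for some $\delta>0$ and all
large $n$. For large $j_0$ let $V$ consist of the words of length $2^j$,
$j\ge j_0$, with $\Lambda_{2^j}\ge c(\phi)+\epsilon$. Then
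$\sum_V|w|P(w)\le\sum_{j\ge j_0}2^{-j\delta}$, which is arbitrarily small. Also
$\Lambda_n-\Lambda_{2^j}=O(1/j)$ for $2^j\le n\le2^{j+1}$. Hence
Lemma~\ref{lem:cover} excludes $\limsup_n\Lambda_n>c(\phi)+\epsilon$. Taking the
union over rational $\epsilon$ proves the first statement.

Now let $c<c'<c(\phi)$. Mixing a maximizer with $\gamma$, we find $\mu$ with
$\cI(\mu)<1$ and $\int\phi\,d\mu>c'$. By approximation in $H^1(\gamma)$ there are
a number $\theta$ and a smooth positive function $u$, constant outside a compact
set, such that
\[
\int u^2d\gamma=1,\qquad \cE(u)<\theta<1,\qquad \int\phi u^2d\gamma>c'.
\]
Let $\PP_y^u$ have the density
\[
\Delta_T=\frac{u(X_T)}{u(X_0)}
\exp\Bigl(-\int_0^T\frac{\cL u}u(X_t)\,dt\Bigr)
\]
with respect to $\PP_y$ on $C[0,T]$. By Girsanov's theorem, $X$ is under $\PP_y^u$
the diffusion with drift $-y/2+u'(y)/u(y)$. It is ergodic with invariant law
$u^2d\gamma$, and its law converges in total variation, uniformly over starting
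points in $J=[-1,1]$. Moreover $\int(-\cL u/u)\,u^2d\gamma=\cE(u)$. Put
\[
O=\Bigl\{\omega\in C[0,T]:\int_0^T\phi(\omega_t)\,dt>c'T,\ |\omega_T|<1\Bigr\}.
\]
By the ergodic theorem, uniformly in $y\in J$,
\[
\PP^u_y\bigl(O\cap\{\Delta_T\le e^{\theta T}\}\bigr)\to\int_Ju^2d\gamma>0
\qquad(T\to\infty).
\]
Therefore $\inf_{y\in J}\PP_y(O)\ge\kappa e^{-\theta T}>12e^{-T}$ for some
$\kappa>0$ and all large $L$. Lemma~\ref{lem:transfer} gives a counterfeit coin
under which
\[
\int_{n_k}^{n_{k+1}}\phi(z(t))\,\frac{dt}t>c'\log L\qquad\text{for all }k\ge k_0 .
\]
By (\ref{eq:interp}), the difference between $\sum_{i\le n}\phi(z_i)/i$ and
$\int_1^n\phi(z(t))\,dt/t$ is bounded. Hence $\liminf_n\Lambda_n\ge c'>c$.
\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

We have shown that the Bayesian method of \cite{ktt} has a sharp boundary when the
model of Reality is homogeneous in time. It matches every strategy whose capital
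grows faster than linearly, and by \cite{smt} it also reaches the upper half of
LIL. It reaches neither the lower half of LIL, nor recurrence, nor the almost sure
central limit theorem. In statistical terms, Bayes factors against stationary
alternatives remain valid sequential tests, up to one constant, under certain
distributions which are singular to the null hypothesis.

The proofs of Theorems~\ref{thm:superlinear}, \ref{thm:criterion} and
\ref{thm:main} apply to independent trials on any finite alphabet. Inequality
(\ref{eq:ville}) extends, with a larger constant, to any prior bounded by a
multiple of a stationary one. This covers mixtures of Markov chains of a fixed
order with arbitrary initial distributions, if the transition probabilities are
bounded away from zero. It cannot cover arbitrary initial distributions at
unbounded orders, since the initial distribution of a chain of order $n$ can
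encode any strategy for $n$ rounds. In particular the chains in \cite{tkt} start
from the risk neutral measure, and our results concern their stationary versions.

Theorem~\ref{thm:main} needs a lower bound on conditional probabilities at every
scale, so it does not decide every event. For the events of
Theorem~\ref{thm:wedge} there are just two possibilities: a stationary Skeptic can
exclude the event, or it carries a counterfeit coin. We do not know whether this
dichotomy holds for all Borel events.

\end{document}
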